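\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,a4wide,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\sfs}{\mathsf{s}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\sfv}{\mathsf{v}}
\newcommand{\sfw}{\mathsf{w}}
\newcommand{\cpa}{\chi_{\parallel}}
\newcommand{\cpe}{\chi_{\perp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Op}{O_{\prec}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tolaw}{\stackrel{\mathcal L}{\to}}
\newcommand{\toP}{\stackrel{P}{\to}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
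\newtheorem{remark}{Remark}

\title[Deep nonlinear networks in the proportional limit]{Singular values of deep nonlinear neural networks in the proportional depth-width limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the input-output Jacobian of a fully-connected network with Gaussian parameters and an arbitrary Lipschitz activation, started at a stable fixed point of the variance recursion. The depth $L$ and the width $N$ diverge with $L/N\to a>0$. The factors of the Jacobian are dependent, and existing results treat either a fixed depth or models with independent factors. We determine the local statistics of the singular values, both in the bulk and at the top of the spectrum. They are those of a deep linear network with an explicit effective depth, and they are generated by an infinite triangular matrix of Brownian integrals. At the top of the spectrum the dependence produces a phase transition, which occurs for GELU and SiLU networks. Above an explicit threshold one singular value exceeds the mean field prediction by an exponential factor. At the threshold the largest singular values exceed it by factors $e^{c\sqrt N}$, whose constants we compute.
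\end{abstract}

\maketitle

\section{Introduction}

A deep neural network with random parameters is a composition of random nonlinear maps. Its Jacobian with respect to the input describes how perturbations travel forward and how gradients travel backward. For this reason the singular values of the Jacobian are a basic tool for comparing initializations, or priors, of deep architectures.

Most of what is known concerns the infinite-width limit at fixed depth. Mean field theory predicts that each layer multiplies the squared length of a gradient by a constant $\cpe$ \cite{Poole,Schoenholz}. Free probability gives the empirical distribution of the singular values \cite{PSG}. Both computations treat the derivatives of the activation, called gates below, as independent of the weights. At fixed depth this has been justified in \cite{Pastur,Yang}.

When the depth $L$ is proportional to the width $N$, consecutive singular values differ by factors of order one. The empirical distribution is then a coarse description, and one would like to know the singular values individually. For linear networks, that is for products of independent matrices, the global law is in \cite{HaninPaouris,HaninJiang}. Local limits were found for complex Gaussian factors in \cite{ABK,LWW}, and at the edge for other invariant complex ensembles in \cite{Ahn1,Ahn2}. For real Gaussian factors, \cite{LiuZou} treats the edge when $L=o(N)$.

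Much less is available for nonlinear networks. For ReLU, a symmetry makes the gates independent of the weights, and the image of a fixed vector has an asymptotically log-normal length \cite{HaninNica}. Independent gates at fixed width are studied in \cite{Haas}. For other activations there are expansions in $L/N$ \cite{Hanin}, and limit theorems in which the activation tends to the identity \cite{LNR}. Random matrix statistics have been observed numerically in the Lyapunov spectra of nonlinear systems \cite{HST}. To our knowledge, no local limit has been proved for the Jacobian of a network with a general fixed activation. One obstacle is that each layer ties its gates to its weights along one direction. With $L$ of order $N$ these ties have total rank of order $N$, so they cannot be discarded.

Our starting point is the work of Bassetti, Ladelli and Rotondo \cite{BLR}. They describe the prior of a linear network with $D$ outputs by a $D\times D$ triangular matrix of multiple Brownian integrals. We extend their matrix to all integer indices and extract two limit spectra from it (Proposition \ref{P:limits}). We then prove that these spectra govern nonlinear networks, in the bulk (Proposition \ref{P:bulk}) and at the edge (Proposition \ref{P:edge}). The dependence between gates and weights does not disappear in the limit. It shifts the edge by an explicit constant and, beyond a threshold, it expels one singular value, as in the transition of \cite{BBP}. At the threshold a different scaling appears (Proposition \ref{P:critical}).

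The proofs borrow several classical ideas. Following the growth of frames goes back at least to \cite{Newman}, and reading extreme eigenvalues from the corners of an invariant matrix to \cite{OV}. We also use Lindeberg's replacement method, and a corrector in the sense of \cite{PSV}. The step specific to networks is a conditioning under which all the dependence is carried by a scalar Riccati recursion and by one small vector.

\section{Setting of the problem}

\subsection{Random fully-connected networks and their Jacobian}

Let $\phi:\R\to\R$ be Lipschitz and not constant. We set $\phi'=0$ where the derivative does not exist. Given an input $x^0\in\R^N$, define
\begin{equation}\label{net}
h^\ell=\frac1{\sqrt N}W^\ell x^{\ell-1}+b^\ell,\qquad x^\ell=\phi(h^\ell),\qquad \ell=1,\dots,L,
\end{equation}
where $\phi$ acts on each coordinate. The $N\times N$ matrices $W^\ell$ have $\CN(0,1)$ entries, the biases $b^\ell$ have $\CN(0,\sigma^2)$ entries with $\sigma\ge0$, and all these variables are independent. A different weight variance can be absorbed in $\phi$. The Jacobian of $x^0\mapsto x^\ell$ is
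\begin{equation}\label{jac}
J_\ell=A_\ell\cdots A_1,\qquad A_\ell=\frac1{\sqrt N}\Delta_\ell W^\ell,\qquad \Delta_\ell=\diag\phi'(h^\ell).
\end{equation}
We write $J=J_L$, and $\lambda_1\ge\dots\ge\lambda_N$ for the squared singular values of $J$.

Put $\xi_\ell=x^\ell/\sqrt N$. Given the first $\ell-1$ layers, the coordinates of $h^\ell$ are i.i.d.\ $\CN(0,K_\ell)$, with $K_\ell=|\xi_{\ell-1}|^2+\sigma^2$. For a standard normal $z$, the functions
\[
\sfv(y)=\E[\phi(\sqrt y\,z)^2],\qquad \chi(y)=\E[\phi'(\sqrt y\,z)^2]
\]
are smooth and positive on $(0,\infty)$.

\medskip
{\bf Notation.} {\it The $j$-th largest eigenvalue of a symmetric matrix $A$ is $\lambda_j(A)$, and $\|\cdot\|$ is the operator norm. A random symmetric matrix is called invariant if its law is unchanged by orthogonal conjugations. Intervals of indices are intervals of $\Z$. For random sequences, $\tolaw$ denotes convergence of the finite-dimensional laws.}

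\subsection{The triangular limit of linear networks}

Fix $\tau>0$. Let $B^{(k)}$ and $B^{(k,i)}$, for integers $k>i$, be independent standard Brownian motions, and put $Z^{(k)}_t=\sqrt{\tau/2}\,B^{(k)}_t-k\tau t/2$. Define a lower triangular matrix $\bar V=\bar V(1)$, indexed by $\Z$, through
\begin{equation}\label{Vbar}
\bar V_{kk}(t)=e^{Z^{(k)}_t},\qquad
\bar V_{ki}(t)=\sqrt\tau\,e^{Z^{(k)}_t}\sum_{j=i}^{k-1}\int_0^t e^{-Z^{(k)}_s}\bar V_{ji}(s)\,dB^{(k,j)}_s\quad(k>i).
\end{equation}
For positive indices, unfolding the recursion gives the multiple integrals of \cite{BLR}. An $n$-fold integral carries the factor $\tau^{n/2}$, as in the last step of the proof given there. For an interval $I$, let $\bar V_I$ be the submatrix with rows and columns in $I$, and let $\bar Q_I=\bar V_I\bar V_I^\top$.

\begin{proposition}[{\cite[Proposition 3.2]{BLR}}]\label{P:BLR}
Fix $D$. Let $V^1,\dots,V^L$ be the lower triangular Cholesky factors of independent $D\times D$ Wishart matrices with $N$ degrees of freedom and mean $\mathrm I$. If $N\to\infty$ and $L/N\to\tau$, then $V^L\cdots V^1\tolaw\bar V_{[1,D]}$.
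\end{proposition}

The law $\CQ^D_\tau$ of $\bar Q_{[1,D]}$ is the mixing measure of \cite{BLR}. The evolution of its eigenvalues in $\tau$ and their global limit are studied in \cite{LdDNR}.

\subsection{Proportional asymptotic regime}

Throughout the paper we assume that, for some $q>0$ and with $K=q+\sigma^2$,
\begin{equation}\label{H}
\sfv(K)=q,\qquad |\sfv'(K)|<1,\qquad |x^0|^2=Nq,\qquad N\to\infty,\qquad L/N\to a\in(0,\infty).
\end{equation}
Thus the network starts at a stable fixed point of the variance recursion. Write $\av f=\E[f(h)]$ for $h\sim\CN(0,K)$. We use the two usual susceptibilities and two further constants:
\[
\cpe=\av{\phi'^2},\qquad \cpa=\sfv'(K)=\frac{\av{h\phi\phi'}}K,\qquad
\sfc_0=2\chi'(K)=\frac{\av{(h^2-K)\phi'^2}}{K^2},\qquad \sfw=\av{\phi^2\phi'^2}.
\]
No condition is placed on $\cpe$. The ordered phase ($\cpe<1$), the edge of chaos ($\cpe=1$) and the chaotic phase ($\cpe>1$) are all allowed.

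Let $u_{\max}=P(\phi'(h)\ne0)$. For $0\le u<u_{\max}$, let $t=t(u)\ge0$ and $\omega$ be determined by
\[
\omega=\frac1{1+t\phi'^2},\qquad\av\omega=1-u,
\]
and set
\begin{equation}\label{stheta}
\sfs(u)=\av{\omega\phi'^2},\qquad
\theta(u)=-\frac{\sfs'(u)}{\sfs(u)}=\frac{\av{\omega^2\phi'^4}}{\av{\omega\phi'^2}\av{\omega^2\phi'^2}}.
\end{equation}
The number $a\theta(u)$ will be the effective depth at the position $u$ of the spectrum. For linear $\phi$ one has $\theta(u)=1/(1-u)$.

\section{Main results}

The role of the constants can be seen on a single tangent vector $v_\ell=J_\ell v$. Put $o_\ell=\xi_\ell^\top v_\ell$. Conditionally on the first $\ell-1$ layers, a Gaussian computation gives
\[
\E|v_\ell|^2=\chi(K_\ell)|v_{\ell-1}|^2+2\chi'(K_\ell)\,o_{\ell-1}^2,\qquad \E\,o_\ell=\sfv'(K_\ell)\,o_{\ell-1}.
\]
When the overlap $o_\ell/|v_\ell|$ is small, each layer multiplies it by about $\cpa/\sqrt{\cpe}$ and adds a noise of variance about $\sfw/(N\cpe)$. If $\cpa^2<\cpe$, its square should stay of order $1/N$. This is negligible at fixed depth, but it changes the length by a factor of order one over $aN$ layers. If $\cpa^2>\cpe$, the overlap should become macroscopic. The results below make this picture precise for the whole spectrum.

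\subsection{The limit spectra}

For $|j|\le m$ and for $1\le j\le m$, respectively, put
\[
\mathfrak b^{\tau,m}_j=\log\lambda_{m+1+j}(\bar Q_{[-m,m]}),\qquad
\mathfrak e^{\tau,m}_j=\log\frac{\lambda_j(\bar Q_{[1,m]})}m .
\]

\begin{proposition}\label{P:limits}
Almost surely, the limits $\mathfrak b^\tau_j=\lim_m\mathfrak b^{\tau,m}_j$ $(j\in\Z)$ and $\mathfrak e^\tau_j=\lim_m\mathfrak e^{\tau,m}_j$ $(j\ge1)$ exist and are finite. If $m_N\to\infty$ and $\tau_N\to\tau>0$, then $\mathfrak b^{\tau_N,m_N}\tolaw\mathfrak b^\tau$ and $\mathfrak e^{\tau_N,m_N}\tolaw\mathfrak e^\tau$.
\end{proposition}

\subsection{Bulk asymptotics}

\begin{proposition}[the bulk]\label{P:bulk}
Assume \eqref{H}, let $k/N\to u\in(0,u_{\max})$ and put $\tau=a\theta(u)$. Then $L^{-1}\log\lambda_k\toP\log\sfs(u)$, and
\[
\big(\log\lambda_{k+j}-\log\lambda_k\big)_{j\in\Z}\tolaw\big(\mathfrak b^\tau_j-\mathfrak b^\tau_0\big)_{j\in\Z}.
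\]
\end{proposition}

The activation, the bias, the ratio $a$ and the position $u$ therefore affect the local statistics only through the number $\tau$.

\subsection{Edge asymptotics}

At the edge we also identify the position of the singular values. Let $\hat\chi_\ell=N^{-1}\tr\Delta_\ell^2$. By Lemma \ref{L:forward}, the sum $\sum_{\ell\le L}\log(\hat\chi_\ell/\cpe)$ converges in law to $\mathcal Z\sim\CN(a\mathsf m,a\varsigma^2)$, where, with $f=\log\chi$,
\begin{equation}\label{meanvar}
\begin{split}
\varsigma^2&=\Var\Big(\frac{\phi'(h)^2}{\cpe}+\frac{f'(K)\phi(h)^2}{1-\cpa}\Big),\\
\mathsf m&=\frac{\Var(\phi(h)^2)}{2(1-\cpa^2)}\Big(f''(K)+\frac{f'(K)\sfv''(K)}{1-\cpa}\Big)-\frac{\Var(\phi'(h)^2)}{2\cpe^2}.
\end{split}
\end{equation}

\begin{proposition}[the case $\cpa^2\ne\cpe$]\label{P:edge}
Assume \eqref{H}. Let $\iota=0$ if $\cpa^2<\cpe$ and $\iota=1$ if $\cpa^2>\cpe$. Put
\[
\tau=a\theta(0)=a\frac{\av{\phi'^4}}{\cpe^2},\qquad
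\mathsf d=\frac{\sfc_0\sfw}{\cpe|\cpe-\cpa^2|}-\iota\,\frac{2\av{h\phi\phi'^3}}{K\cpe\cpa},
\]
the last term being omitted when $\iota=0$. Then $L^{-1}\log\lambda_1\toP\log\max(\cpe,\cpa^2)$, and
\[
\Big(\log\frac{\lambda_{j+\iota}}{N\cpe^L}\Big)_{j\ge1}\tolaw\big(\mathfrak e^\tau_j+\mathcal Z+a\mathsf d\big)_{j\ge1},
\]
where $\mathfrak e^\tau$ and $\mathcal Z$ are independent.
\end{proposition}

The constant $\mathsf d$ diverges at the threshold, where the scaling changes. Let $\mathsf g_0=0$ and $\mathsf g_n=\Gamma(\frac{n+2}4)/\Gamma(\frac n4)$ for $n\ge1$.

\begin{proposition}[the case $\cpa^2=\cpe$]\label{P:critical}
Assume \eqref{H} and $\cpa^2=\cpe$. Then $\sfc_0>0$ and, for each fixed $j\ge1$,
\[
\frac1{\sqrt N}\log\frac{\lambda_j}{\cpe^L}\toP\frac{2a\sqrt{\sfc_0\sfw}}{\cpe}\,(\mathsf g_j-\mathsf g_{j-1}).
\]
\end{proposition}

\begin{remark}
Let $\phi=w\tanh$ with $w>0$, and suppose that $\sigma>0$ or $w>1$. There is a fixed point $q>0$. It satisfies $0<\cpa<\min(1,\cpe)$, since $0<h\phi\phi'<\phi^2$ and $\phi\phi''<0$ away from $0$. Hence $\iota=0$ in all three phases.

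For $\phi(h)=w\max(h,0)$ with $0<w^2<2$ and $\sigma>0$, one finds $\theta(u)=2/(1-2u)$, $\iota=0$, $\mathsf d=0$ and $\mathcal Z\sim\CN(-a/2,a)$.

All three edge regimes occur for GELU and SiLU. These have the form $\phi(h)=w(h/2+bh^2+O(h^4))$ with $b\ne0$. Take $K$ small, $w^2=4(1-yb^2K)$ and $\sigma^2=K-\sfv(K)$. Up to errors $O(K^2)$,
\[
\sigma^2/K=(y-12)b^2K,\qquad \cpa=1+(24-y)b^2K,\qquad \cpa^2-\cpe=(32-y)b^2K .
\]
So the fixed point is stable for $y>24$, and the threshold is crossed near $y=32$.
\end{remark}

It is useful to compare these results with the approximation in which the matrices $W^\ell$ in \eqref{jac} are replaced by copies independent of the gates. For that model our proof gives the limit law of Proposition \ref{P:edge} with $\iota=0$ and $\mathsf d=0$, for all values of the parameters. The approximation thus predicts the bulk gaps correctly. It misses $\|J\|^2$ by the factor $e^{a\mathsf d}$ below the threshold, by $e^{c\sqrt N}$ at the threshold and by $e^{cN}$ above it.

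Gaussianity of the weights is used in an essential way. We do not treat marginal fixed points or the end $u=u_{\max}$ of the spectrum, and in the bulk we locate $\log\lambda_k$ only to leading order.

\section{Proofs}

Constants $c,C>0$ may change from line to line. An event has \emph{overwhelming probability} if its complement has probability $O(N^{-A})$ for every $A$. We write $X=\Op(Y)$ if, for every $\eps>0$, $|X|\le N^\eps Y$ with overwhelming probability. Such bounds are always uniform in the layer, so they hold for all layers at once.

\subsection{From blocks to eigenvalues and proof of Proposition \ref{P:limits}}

Let $A$ be positive semidefinite and let $I=[p+1,p+D]$. If the upper left corner of $A$ of size $p+D$ is invertible, we denote by $A[I]$ the Schur complement, in that corner, of the corner of size $p$. If $A=VV^\top$ with $V$ lower triangular, then $A[I]=V_IV_I^\top$. From this and \eqref{Vbar},
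\begin{equation}\label{consistency}
\bar Q_{I'}[I]=\bar Q_I\quad\text{for }I\subset I',\qquad \bar Q_{I+p}\stackrel{\mathcal L}{=}e^{-p\tau}\bar Q_I .
\end{equation}
Moreover, $\bar Q_I$ is invariant. Indeed, if $X$ is invariant and independent of $V$, then $VXV^\top$ has the law of $(VV^\top)^{1/2}X(VV^\top)^{1/2}$, which is invariant when $VV^\top$ is. It remains to iterate and use Proposition \ref{P:BLR}.

The quantity
\[
\rho_j(A)=\sum_i\min\Big(\frac{\lambda_i(A)}{\lambda_j(A)},\frac{\lambda_j(A)}{\lambda_i(A)}\Big)
\]
measures how many eigenvalues are comparable with $\lambda_j(A)$.

\begin{lemma}\label{L:corner}
Let $A$ be an invariant positive semidefinite $n\times n$ matrix and let $A'$ be its upper left $d\times d$ corner. Let $j\le d$ and $0<\eps\le1$. Outside an event of probability $Cn^2e^{-c\eps^2(d-j+1)}$, if $\lambda_j(A)>0$ then
\[
\Big|\log\frac{\lambda_j(A')}{\lambda_j(A)}-\log\frac{d-j+1}{n-j+1}\Big|\le\log\big(1+\eps\rho_j(A)\big).
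\]
\end{lemma}

\begin{proof}
Condition on the eigenvalues $l_1\ge\dots\ge l_n$ of $A$, and let $\Sigma=\diag(l_i)$. Then $A'$ has the spectrum of the form $\Sigma$ restricted to a uniform $d$-dimensional subspace $E$. Put $d'=d-j+1$ and $n'=n-j+1$. The space $E'=E\cap\mathrm{span}(e_j,\dots,e_n)$ is a uniform $d'$-dimensional subspace of $\R^{n'}$. Let $P$ and $P'$ be the projections onto $E$ and $E'$. For a unit vector $y\in\R^{n'}$,
\begin{equation}\label{JL}
P\Big(\Big|\frac{n'}{d'}\,y^\top P'y-1\Big|>\frac\eps{10}\Big)\le2e^{-c\eps^2d'},
\end{equation}
see \cite[Lemma 2.2]{DG}. By polarization we may assume that all entries of $\frac{n'}{d'}P'-\mathrm I_{n'}$ are at most $\eps$ in modulus. The min-max principle and the Frobenius bound give
\[
\lambda_j(A')\le\|\Sigma^{1/2}P'\Sigma^{1/2}\|\le\frac{d'}{n'}\Big(l_j+\eps\sum_{i\ge j}l_i\Big).
\]

Now let $G$ and $\Sigma_j$ be the $j\times j$ corners of $P$ and $\Sigma$. Since $\lambda_j(A')=\lambda_j(\Sigma^{1/2}P\Sigma^{1/2})$, interlacing gives
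\begin{equation}\label{lower}
\lambda_j(A')^{-1}\le\|\Sigma_j^{-1/2}G^{-1}\Sigma_j^{-1/2}\|.
\end{equation}
The number $1/(G^{-1})_{jj}$ is the squared distance of $Pe_j$ from the span of $Pe_1,\dots,Pe_{j-1}$. It therefore equals $e_j^\top P'e_j$. As $G$ is invariant, $1/(y^\top G^{-1}y)$ has the same law for every unit $y\in\R^j$. By \eqref{JL} and polarization we may assume that all entries of $\frac{d'}{n'}G^{-1}-\mathrm I_j$ are at most $\eps$ in modulus. Then the right-hand side of \eqref{lower} is at most $\frac{n'}{d'}(l_j^{-1}+\eps\sum_{i\le j}l_i^{-1})$. The two bounds prove the claim.
\end{proof}

\begin{lemma}\label{L:rigid}
Uniformly for $\tau$ in compact subsets of $(0,\infty)$, with probability $1-O(D^{-4})$,
\[
|\log\lambda_j(\bar Q_{[1,D]})+j\tau|\le C\log D\qquad\text{for all }j\le D .
\]
\end{lemma}

\begin{proof}
Take $A=\bar Q_{[1,D]}$ and $d=j$ in the previous proof. Interlacing and \eqref{lower} give $\lambda_j(A)/\tr G^{-1}\le\lambda_j(A')\le\lambda_j(A)$. Since $\bar V_{jj}^{-2}=(A'^{-1})_{jj}$, we also have $\lambda_j(A')\le\bar V_{jj}^2\le\lambda_j(A')/\psi_j^2$. Here $\psi$ is a unit eigenvector for $\lambda_j(A')$, which can be taken uniform on the sphere.

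Each of the variables $\psi_j^2$ and $1/(G^{-1})_{ii}$ is distributed as a squared coordinate of a uniform unit vector in dimension at most $D$. Hence it is smaller than $D^{-13}$ with probability $O(D^{-6})$. A union bound gives $|\log\lambda_j(A)-\log\bar V_{jj}^2|\le14\log D$ for all $j$. Finally, $\log\bar V_{jj}^2\sim\CN(-j\tau,2\tau)$.
\end{proof}

The next lemma shows that a small block determines the nearby eigenvalues. It needs no information on the rest of the spectrum.

\begin{lemma}\label{L:local}
Fix an integer $j$ and $\tau_0,C_0>0$. Let $A$ be an invariant positive semidefinite $n\times n$ matrix, with $n$ large, and let $m\ge\log^5n$. Let $I\subset[1,n]$ be either $[k-m,k+m]$ or, if $j\ge1$, $[1,m]$. Outside an event of probability $n^{-10}$, the following holds. If $A[I]$ is defined and
\begin{equation}\label{spacing}
\log\lambda_i(A[I])-\log\lambda_{i+s}(A[I])\ge\tau_0s-C_0\log n\qquad(1\le i<i+s\le|I|),
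\end{equation}
then, in the two cases respectively,
\begin{align*}
\log\lambda_{k+j}(A)&=\log\lambda_{m+1+j}(A[I])+\log\frac{n-k+1}k+O\Big(\frac{\log^2n}{\sqrt m}\Big),\\
\log\lambda_j(A)&=\log\lambda_j(A[I])+\log\frac nm+O\Big(\frac{\log^2n}{\sqrt m}\Big).
\end{align*}
\end{lemma}

\begin{proof}
In the first case write $I=[p+1,d]$, and let $A'$ be the corner of size $d$. The matrix $A'^{-1}$, set equal to $\mathrm I$ when $A'$ is singular, is invariant. Its lower right corner is $A[I]^{-1}$. Apply Lemma \ref{L:corner} to $A$ and to $A'^{-1}$ with $\eps=\log n/\sqrt m$. Outside an event of probability $n^{-10}$ we obtain, for all $|i-k|\le m/2$,
\begin{equation}\label{twosteps}
\begin{split}
\Big|\log\frac{\lambda_i(A')}{\lambda_i(A)}-\log\frac{d-i+1}{n-i+1}\Big|&\le\log(1+\eps\rho_i(A)),\\
\Big|\log\frac{\lambda_i(A')}{\lambda_{i-p}(A[I])}-\log\frac{i-p}i\Big|&\le\log(1+\eps\rho_i(A')).
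\end{split}
\end{equation}
First use $\rho_i\le n$. It shows that the logarithms of $\lambda_i(A)$, $\lambda_i(A')$ and $\lambda_{i-p}(A[I])$ differ by $O(\log n)$. By \eqref{spacing} there is then $s=O(\log n)$ such that, for $i=k+j$,
\[
n\lambda_{i+s}(A)\le\lambda_i(A)\le\lambda_{i-s}(A)/n,
\]
and the same holds for $A'$. By monotonicity of the eigenvalues, $\rho_i(A)$ and $\rho_i(A')$ are at most $2s$. Inserting this in \eqref{twosteps} proves the first formula. For $I=[1,m]$ one argues in the same way, using only the first line of \eqref{twosteps} for $i\le m/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:limits}]
Let $m\le m'\le2m$. Apply Lemma \ref{L:local} to $A=\bar Q_{[-m',m']}$ and to its central block, which is $\bar Q_{[-m,m]}$ by \eqref{consistency}. Here $n-k+1=k$, and Lemma \ref{L:rigid} supplies \eqref{spacing}. With probability $1-O(m^{-4})$ we get
\[
\max_{m\le m'\le2m}|\mathfrak b^{\tau,m'}_j-\mathfrak b^{\tau,m}_j|\le C\frac{\log^2m}{\sqrt m}.
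\]
The errors are summable along dyadic scales, so the Borel--Cantelli lemma gives almost sure convergence. The same estimate gives convergence in probability, locally uniformly in $\tau$. For fixed $m$ the law of $\mathfrak b^{\tau,m}$ is continuous in $\tau$, and the last assertion follows. For $\mathfrak e^\tau$ take $A=\bar Q_{[1,m']}$.
\end{proof}

\subsection{An invariance principle in growing dimension}

\begin{lemma}\label{L:invariance}
Let $D\le\log^6N$ and $\tau_N\to\tau>0$. Let $C_0,\dots,C_L$ be symmetric $D\times D$ matrices adapted to a filtration $(\CG_\ell)$. Let $\mathcal A_\ell\in\CG_\ell$ be events of overwhelming probability on which $C_\ell$ is positive definite, with $\|C_0-\mathrm I\|\le N^{-1/2}$ on $\mathcal A_0$. On $\mathcal A_{\ell-1}$ write
\[
C_{\ell-1}=T^\top T,\qquad C_\ell=T^\top(\mathrm I+H_\ell)T,
\]
with $T$ measurable for $\CG_{\ell-1}$. Suppose that on $\mathcal A_{\ell-1}$, for all symmetric $M$ with $\tr M^2=1$,
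\[
\big\|\E[H_\ell|\CG_{\ell-1}]\big\|+\Big|\E[(\tr MH_\ell)^2|\CG_{\ell-1}]-\frac{2\tau_N}L\Big|+\E[\|H_\ell\|^3|\CG_{\ell-1}]\le\eps_\ell,
\]
where the $\eps_\ell$ are deterministic and $\sum_\ell\eps_\ell\le N^{-1/5}$. Let $\Upsilon$ be any $\CG_0$-measurable random vector. Then, on an extension of the probability space, there is $Q\sim\CQ^D_{\tau_N}$ independent of $\Upsilon$ such that
\[
\max_{j\le D}|\log\lambda_j(C_L)-\log\lambda_j(Q)|\toP0 .
\]
\end{lemma}

\begin{proof}
Let $Q_t\sim\CQ^D_t$ with $t\le1$. For a unit vector $y$, the variable $y^\top Q_ty$ has the law of $\bar V_{11}^2$, which is log-normal with mean $1$ and variance $e^{2t}-1$. Hence $\E Q_t=\mathrm I$ and $\E\|Q_t-\mathrm I\|^3\le CD^3t^{3/2}$. By invariance,
\[
\E[(\tr M(Q_t-\mathrm I))^2]=\alpha_1(\tr M)^2+2\alpha_2\tr M^2,
\]
where $\alpha_1+2\alpha_2=e^{2t}-1$ and, by \eqref{Vbar}, $\alpha_2=\E[\bar V_{11}^2\bar V_{21}^2]=t+O(t^2)$. So $Q_{\tau_N/L}-\mathrm I$ satisfies the condition imposed on $H_\ell$, with error $CD^3N^{-3/2}$.

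Every invariant positive definite matrix $X$ defines an operator on bounded functions by
\[
\mathsf K_XF(T^\top T)=\E F(T^\top XT).
\]
Invariance makes this independent of the choice of $T$. These operators commute, because for independent $X,Y$ the matrices $X^{1/2}YX^{1/2}$ and $Y^{1/2}XY^{1/2}$ are invariant and have the same spectrum. Write $\mathsf K_t=\mathsf K_{Q_t}$. Splitting the product in Proposition \ref{P:BLR} in two gives $\mathsf K_s\mathsf K_t=\mathsf K_{s+t}$.

Let $X$ be an independent Wishart matrix with mean $\mathrm I$ and $n_0=\lceil N^{1/100}\rceil$ degrees of freedom. If $|F|\le1$, then
\[
\mathsf K_XF(T^\top(\mathrm I+H)T)=\E F\Big(\frac1{n_0}\sum_{i\le n_0}T^\top z_iz_i^\top T\Big),\qquad z_i\stackrel{iid}\sim\CN(0,\mathrm I+H).
\]
For $\|H\|\le1/2$, the first three derivatives in $H$ of the log-density of $(z_i)$ are bounded by $C(n_0D+\sum|z_i|^2)$. So the first three derivatives of the displayed function are bounded by $C(n_0D)^3$, uniformly in $F$ and $T$.

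Put $G_\ell=\mathsf K_X\mathsf K_{\tau_N(L-\ell)/L}F$, extended by $0$ outside the positive definite cone. By commutativity, $G_{\ell-1}=\mathsf K_{\tau_N/L}G_\ell$. With $g(H)=G_\ell(T^\top(\mathrm I+H)T)$ we therefore have, on $\mathcal A_{\ell-1}$,
\[
\E[G_\ell(C_\ell)-G_{\ell-1}(C_{\ell-1})|\CG_{\ell-1}]=\E[g(H_\ell)-g(Q_{\tau_N/L}-\mathrm I)|\CG_{\ell-1}].
\]
Expand $g$ to second order at $0$. The remainder is at most $C(n_0D)^3\|H\|^3$, also when $\|H\|>1/2$, since $|g|\le1$. The quadratic term is a combination of at most $D^2$ terms $(\tr MH)^2$. Summing over $\ell$ gives
\[
|\E G_L(C_L)-\E G_0(\mathrm I)|\le C(n_0D)^3D^3N^{-1/5}\to0,
\]
uniformly in $F$. The argument is unchanged if $F$ also depends on $\Upsilon$.

Hence the laws of $(\Upsilon,C_L^{1/2}XC_L^{1/2})$ and $(\Upsilon,Q^{1/2}XQ^{1/2})$, with $Q$ independent, are at total variation distance $o(1)$. Couple them so that they agree with probability $1-o(1)$. Inserting $X$ changes the logarithm of each eigenvalue by at most $\|\log X\|$, and $\|\log X\|\toP0$.
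\end{proof}

\subsection{Conditioning on the forward pass and on a subspace}\label{S:env}

Let $E_0$ be a $p$-dimensional subspace of $\R^N$, and let $U_0$ be an $N\times D$ matrix whose columns are orthonormal and orthogonal to $E_0$. The pair $(E_0,U_0)$ is independent of the network. Let $P_\ell$ be the projection onto $E_\ell=J_\ell E_0$, and set
\[
\Pi_\ell=\mathrm I-P_\ell,\qquad r_\ell=|P_\ell\xi_\ell|^2,\qquad \kappa_\ell=K_\ell-r_{\ell-1},\qquad \eta_\ell=h^\ell-W^\ell P_{\ell-1}\xi_{\ell-1}.
\]
Since $A_\ell E_{\ell-1}=E_\ell$, the matrices $\bar J_\ell=\Pi_\ell J_\ell$ satisfy $\bar J_\ell=\Pi_\ell A_\ell\bar J_{\ell-1}$. Define
\[
\CG_0=\sigma\big(E_0,U_0,(h^\ell,W^\ell P_{\ell-1})_{\ell\le L}\big),\qquad \CG_\ell=\CG_0\vee\sigma(W^1,\dots,W^\ell).
\]

The pair $(\xi_\ell,P_\ell)$ is a function of $(h^\ell,W^\ell P_{\ell-1})$. Given the first $\ell$ layers, the law of the later variables generating $\CG_0$ depends only on this pair. So these later variables carry no further information on $W^\ell\Pi_{\ell-1}$. Since $\eta_\ell=W^\ell\Pi_{\ell-1}\xi_{\ell-1}+b^\ell$, Gaussian regression gives the following representation. Let $U$ be $\CG_{\ell-1}$-measurable, with orthonormal columns orthogonal to $E_{\ell-1}$, and let $\zeta=U^\top\xi_{\ell-1}$. Conditionally on $\CG_{\ell-1}$,
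\begin{equation}\label{regression}
W^\ell U\stackrel{\mathcal L}{=}\kappa_\ell^{-1}\eta_\ell\zeta^\top+Y(\mathrm I-\kappa_\ell^{-1}\zeta\zeta^\top)^{1/2},
\end{equation}
where $Y$ has independent standard normal entries.

The relevant $\CG_0$-measurable quantities are $S_\ell=\Delta_\ell\Pi_\ell\Delta_\ell$ and
\[
s_\ell=\frac{\tr S_\ell}N,\qquad
c_\ell=\frac{\eta_\ell^\top S_\ell\eta_\ell}{N\kappa_\ell^2}-\frac{s_\ell}{\kappa_\ell},\qquad
\beta_\ell=\frac{\eta_\ell^\top\Delta_\ell\Pi_\ell x^\ell}{N\kappa_\ell},\qquad
\nu_\ell=\frac{|\Delta_\ell\Pi_\ell x^\ell|^2}N .
\]
Indeed, put $\Xi=U^\top A_\ell^\top\Pi_\ell A_\ell U$ and $\mu=U^\top A_\ell^\top\Pi_\ell\xi_\ell$. By \eqref{regression},
\begin{equation}\label{exact}
\E[\Xi|\CG_{\ell-1}]=s_\ell\mathrm I+c_\ell\zeta\zeta^\top,\qquad
\mu\,|\,\CG_{\ell-1}\sim\CN\Big(\beta_\ell\zeta,\ \frac{\nu_\ell}N(\mathrm I-\kappa_\ell^{-1}\zeta\zeta^\top)\Big).
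\end{equation}

These coefficients are governed by a Riccati map. For $0\le u<u_{\max}$, with $\omega$ and $\sfs$ as in \eqref{stheta}, put
\[
\sfb=\frac{\av{\omega h\phi\phi'}}K,\qquad \sfc=\frac{\av{\omega(h^2-K)\phi'^2}}{K^2},\qquad
\Phi(r)=\av{(1-\omega)\phi^2}+\frac{\sfb^2r}{\sfs+\sfc r}.
\]
At $u=0$ one has $(\sfs,\sfb,\sfc)=(\cpe,\cpa,\sfc_0)$. For $0\le r\le q$, write $h=\sqrt r\,g+\eta$ with independent $g\sim\CN(0,1)$ and $\eta\sim\CN(0,\kappa)$, where $\kappa=K-r$. Regressing $g$ and $\eta$ on $h$ gives
\begin{equation}\label{table}
\begin{gathered}
\E[\omega\phi'^2g^2]=\sfs+\sfc r,\qquad \E[\omega\phi'^2g\eta]=\sqrt r\,\kappa\sfc,\qquad \E[\omega\phi'^2\eta^2]=\kappa\sfs+\kappa^2\sfc,\\
\E[\omega\phi\phi'g]=\sqrt r\,\sfb,\qquad \E[\omega\phi\phi'\eta]=\kappa\sfb .
\end{gathered}
\end{equation}
In particular $\sfs+\sfc r>0$ on $[0,q]$.

\begin{lemma}\label{L:riccati}
One has $\Phi(q)<q$. If $u>0$, then $\Phi$ has a fixed point $r_*\in(0,q)$, and $|\Phi(r)-r_*|\le\gamma|r-r_*|$ on $[0,q]$, with $\gamma<1$ locally uniformly in $u$.
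\end{lemma}

\begin{proof}
By \eqref{table} with $r=q$,
\[
q-\Phi(q)=\E[\omega\phi^2]-\frac{\E[\omega\phi\phi'g]^2}{\E[\omega\phi'^2g^2]}\ge0,
\]
with equality only if $\phi(h)$ is almost surely a multiple of $g\phi'(h)$. If $\sigma>0$, then $g$ is nondegenerate given $h$, and equality would force $\phi=0$. If $\sigma=0$, equality makes $\phi$ a multiple of a nonzero power of $|h|$ on each half-line. The Lipschitz property forces the power to be one. Then $\cpa=\av{\phi^2}/K=1$, against \eqref{H}.

If $u>0$, then $\Phi(0)>0$, because $\phi^2$ is not constant. The polynomial $(\sfs+\sfc r)(\Phi(r)-r)$ has degree at most two, and it is positive at $0$ and negative at $q$. It thus has exactly one root $r_*$ in $(0,q)$, and this root is simple. Since $\Phi$ is nondecreasing, $(\Phi(r)-r_*)/(r-r_*)$ extends to a continuous function of $(u,r)$ with values in $[0,1)$. Compactness concludes the proof.
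\end{proof}

We shall use three choices of $E_0$. In each of them $\sfs,\sfb,\sfc,\Phi$ are evaluated at $u_N$.
\begin{itemize}
\item[(A)] $E_0$ is uniform, $u_N=p/N\to u\in(0,u_{\max})$, and $r_*$ is given by Lemma \ref{L:riccati}.
\item[(B)] $\cpa^2<\cpe$, $p=0$, $u_N=0$ and $r_*=0$.
\item[(C)] $\cpa^2>\cpe$, $p=1$, $u_N=0$, $r_*=(\cpa^2-\cpe)/\sfc_0$, and $E_0$ is a deterministic line with $r_0=r_*$.
\end{itemize}
At $u=0$ the inequality $\Phi(q)<q$ reads
\begin{equation}\label{cpositive}
\cpa^2<\cpe+q\sfc_0 .
\end{equation}
Hence in case (C) we have $\sfc_0>0$ and $0<r_*<q$, so that the required line exists. In all three cases $r_*$ is a fixed point of $\Phi$. Set
\[
c_*=\frac{\sfs\sfc}{\sfs+\sfc r_*},\qquad \beta_*=\frac{\sfs\sfb}{\sfs+\sfc r_*},\qquad \vartheta=\frac{c_*}{\sfs-\beta_*^2}.
\]
The key identity is
\begin{equation}\label{key}
\beta_*^2/\sfs=\Phi'(r_*)\le\gamma<1 .
\end{equation}
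Here $\Phi'(r_*)$ equals $\cpa^2/\cpe$ in case (B) and $\cpe/\cpa^2$ in case (C).

\begin{lemma}\label{L:env}
In each of the three cases there are $C$ and $\gamma<1$ with the following property. For every $\eps>0$, with overwhelming probability and for all $\ell\le L$, one has $\dim E_\ell=p$, $\kappa_\ell\ge1/C$, $|\eta_\ell|+|x^\ell|\le C\sqrt N$ and
\begin{gather*}
|s_\ell-\sfs|\le N^{\eps-1/2},\qquad \Big|\frac{N\tr S_\ell^2}{(\tr S_\ell)^2}-\theta(u_N)\Big|\le N^{\eps-1/4},\\
|r_\ell-r_*|+|c_\ell-c_*|+|\beta_\ell-\beta_*|\le C\gamma^\ell+N^{\eps-1/2}.
\end{gather*}
In cases {\rm(B)} and {\rm(C)} the term $C\gamma^\ell$ can be omitted.
\end{lemma}

\begin{proof}
Lemma \ref{L:forward} gives $K_\ell=K+\Op(N^{-1/2})$. In case (B) we have $\Pi_\ell=\mathrm I$ and $\eta_\ell=h^\ell$, and the claims are concentration bounds for i.i.d.\ sums.

Let $p\ge1$. We argue by induction, conditioning on $E_0$ and on the first $\ell-1$ layers. Suppose that $r=r_{\ell-1}\le q-c$. Choose an orthonormal basis of $E_{\ell-1}$ whose first vector $e$ satisfies $P_{\ell-1}\xi_{\ell-1}=\sqrt r\,e$. Multiplying this basis by $W^\ell$ gives a vector $g=W^\ell e$ and an $N\times(p-1)$ matrix $Z$. Now $g$, $Z$ and $\eta_\ell$ are independent, $g$ and $Z$ are standard Gaussian, and $h^\ell=\sqrt r\,g+\eta_\ell$. In particular $Z$ is independent of $\Delta=\Delta_\ell$. If $\Pi^0$ projects onto the orthogonal complement of the range of $\Delta Z$, then
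\begin{equation}\label{rankone}
\Pi_\ell=\Pi^0-\frac{\Pi^0\Delta gg^\top\Delta\Pi^0}{g^\top\Delta\Pi^0\Delta g}.
\end{equation}

Since $u_N$ stays away from $u_{\max}$, Lemma \ref{L:projection} applies with overwhelming probability, conditionally on $(g,\eta_\ell)$. Its parameter satisfies $\hat t=t(u_N)+\Op(N^{-1/2})$, by concentration and because $t\mapsto\av\omega$ has a negative derivative. Apply that lemma to the coordinate vectors and to $\Delta g$, $\Delta\eta_\ell$ and $x^\ell$. Up to errors $\Op(N^{-1/2})$, we find that $N^{-1}\tr\Delta^2\Pi^0$ equals $\sfs$, that $N^{-1}x^{\ell\top}\Pi^0x^\ell$ equals $\av{\omega\phi^2}$, and that the other normalized bilinear forms equal the entries of \eqref{table}. Substituting in \eqref{rankone} gives, with the same error,
\[
s_\ell=\sfs,\qquad r_\ell=\Phi(r),\qquad c_\ell=\frac{\sfs\sfc}{\sfs+\sfc r},\qquad \beta_\ell=\frac{\sfs\sfb}{\sfs+\sfc r}.
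\]
The denominator in \eqref{rankone} is positive, so $\dim E_\ell=p$. In case (A), $r_0=qu_N+\Op(N^{-1/2})$, and Lemma \ref{L:riccati} gives both $r_\ell\le q-c$ and the bound on $|r_\ell-r_*|$. In case (C) these follow from $r_0=r_*$ and \eqref{key}.

It remains to estimate $\tr S_\ell^2$. For $p=1$ it equals $\tr\Delta^4+O(1)$. In case (A), append $n=\lfloor N^{3/4}\rfloor$ independent Gaussian columns $z$ to $Z$, one at a time. Each of them changes $S=\Delta\Pi^0\Delta$ by a bounded matrix of rank one, hence changes $\tr S$ and $\tr S^2$ by $O(1)$. More precisely, it decreases $\tr S$ by
\[
\frac{z^\top S^2z}{z^\top Sz}=\frac{\tr S^2}{\tr S}+\Op(N^{-1/2})=\frac{\tr S_\ell^2}{\tr S_\ell}+\Op(N^{-1/4}).
\]
By the trace estimate above, the total decrease is $N\sfs(u_N)-N\sfs(u_N+n/N)+\Op(\sqrt N)$. Dividing by $n$ gives $\tr S_\ell^2/\tr S_\ell=-\sfs'(u_N)+\Op(N^{-1/4})$, as required.
\end{proof}

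\subsection{Convergence of the blocks and proof of Proposition \ref{P:bulk}}

\begin{lemma}\label{L:block}
Consider any of the cases {\rm(A)}, {\rm(B)}, {\rm(C)}. Let $D\le\log^6N$ and $|U_0^\top\xi_0|=\Op(N^{-1/2})$. Put
\[
\tau_N=\frac LN\theta(u_N),\qquad \hat s_\ell=s_\ell+\frac{\vartheta\nu_\ell}N,\qquad \Lambda=\sum_{\ell=1}^L\log\hat s_\ell .
\]
There is $Q\sim\CQ^D_{\tau_N}$, independent of $(h^1,\dots,h^L)$, such that
\[
\max_{j\le D}\big|\log\lambda_j(U_0^\top\bar J_L^\top\bar J_LU_0)-\Lambda-\log\lambda_j(Q)\big|\toP0 .
\]
\end{lemma}

\begin{proof}
Work on the event of Lemma \ref{L:env} with $\eps=1/100$, which belongs to $\CG_0$. Write $\bar J_\ell U_0=U_\ell T_\ell$, where $U_\ell$ has orthonormal columns, and let $\zeta_\ell=U_\ell^\top\xi_\ell$. Use \eqref{regression} and \eqref{exact} with $U=U_{\ell-1}$ and $\zeta=\zeta_{\ell-1}$.

\emph{The overlap stays small.} One has $|\zeta_\ell|^2=\mu^\top\Xi^{-1}\mu$. As long as $|\zeta|\le N^{-1/4}$, we have $\Xi=s_\ell\mathrm I+\Op(N^{-1/2})$ and $\mu=\beta_\ell\zeta+\Op(N^{-1/2})$. So $T_\ell$ remains invertible and
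\[
|\zeta_\ell|\le\frac{|\beta_\ell|}{\sqrt{s_\ell}}|\zeta_{\ell-1}|+\Op(N^{-1/2}).
\]
The coefficient is bounded. By \eqref{key}, it is at most $1-c$ after a bounded number of layers. Induction gives $|\zeta_\ell|=\Op(N^{-1/2})$. Let $\mathcal A_\ell$ be the part of our event on which $T_\ell$ is invertible and $|\zeta_\ell|\le N^{\eps-1/2}$.

\emph{A change of metric.} The drift $c_\ell\zeta\zeta^\top$ in \eqref{exact} is of order $1/N$ and is not scalar, so it cannot be neglected. We remove it by giving a different weight to the direction of $\xi_\ell$. Set
\[
C_\ell=\frac{U_0^\top\bar J_\ell^\top(\mathrm I+\vartheta\xi_\ell\xi_\ell^\top)\bar J_\ell U_0}{\hat s_1\cdots\hat s_\ell}
=\frac{T_\ell^\top(\mathrm I+\vartheta\zeta_\ell\zeta_\ell^\top)T_\ell}{\hat s_1\cdots\hat s_\ell}.
\]
On $\mathcal A_{\ell-1}$ put $R=(\mathrm I+\vartheta\zeta\zeta^\top)^{1/2}$. The relative increment in Lemma \ref{L:invariance} is then
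\[
H_\ell=\hat s_\ell^{-1}R^{-1}(\Xi+\vartheta\mu\mu^\top)R^{-1}-\mathrm I .
\]
By \eqref{exact},
\[
\E[\Xi+\vartheta\mu\mu^\top|\CG_{\ell-1}]=\hat s_\ell R^2+\big(c_\ell+\vartheta\beta_\ell^2-\vartheta s_\ell+O(N^{-1})\big)\zeta\zeta^\top .
\]
Since $c_*+\vartheta\beta_*^2-\vartheta\sfs=0$, Lemma \ref{L:env} yields
\[
\|\E[H_\ell|\CG_{\ell-1}]\|\le CN^{2\eps-1}(\gamma^\ell+N^{\eps-1/2}).
\]

\emph{The fluctuations.} Let $H^0=Y^\top S_\ell Y/\tr S_\ell-\mathrm I$. Its conditional $L^3$ norm is at most $N^{\eps-1/2}$. Insert \eqref{regression} in $H_\ell$. Up to powers of $D$, every term of $H_\ell-H^0$ has conditional $L^3$ norm $O(|\zeta|^2+|\zeta|N^{-1/2}+N^{-1})$. So that of $H_\ell-H^0$ is at most $N^{3\eps-1}$. Finally, if $\tr M^2=1$,
\[
\E[(\tr MH^0)^2|\CG_{\ell-1}]=\frac{2\tr S_\ell^2}{(\tr S_\ell)^2}=\frac{2\tau_N}L+O(N^{\eps-5/4}).
\]
The errors add up to $O(N^{\eps-1/4})$, and Lemma \ref{L:invariance} applies. Removing $\vartheta\zeta_L\zeta_L^\top$ from $C_L$ changes the logarithm of each eigenvalue by $O(|\zeta_L|^2)$.
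\end{proof}

\begin{proof}[Proof of Proposition \ref{P:bulk}]
Let $O$ be an independent uniform orthogonal matrix. Then $A=O^\top J^\top JO$ is invariant and has eigenvalues $\lambda_i$. Take $m=\lceil\log^5N\rceil$, $p=k-m-1$ and $D=2m+1$. Let $E_0$ be spanned by the first $p$ columns of $O$, and let $U_0$ consist of the next $D$ columns. We are in case (A). For $I=[k-m,k+m]$, with overwhelming probability,
\[
A[I]=U_0^\top\bar J_L^\top\bar J_LU_0 .
\]
By Lemmas \ref{L:block} and \ref{L:rigid}, condition \eqref{spacing} holds with probability tending to one. Lemma \ref{L:local} now gives, for each fixed $j$,
\[
\log\lambda_{k+j}=\Lambda+\log\frac{N-k+1}k+\log\lambda_{m+1+j}(Q)+o_P(1).
\]
By \eqref{consistency}, the sequence $(\log\lambda_{m+1+j}(Q)+(m+1)\tau_N)_j$ has the law of $\mathfrak b^{\tau_N,m}$. By Lemma \ref{L:env}, $\Lambda/L\toP\log\sfs(u)$. Both claims follow from Proposition \ref{P:limits}.
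\end{proof}

\subsection{Proof of Proposition \ref{P:edge}}

Use case (B) if $\iota=0$ and case (C) if $\iota=1$. Let $O$ be a uniform orthonormal basis of $E_0^\perp$, and let $U_0$ consist of its first $m=\lceil\log^5N\rceil$ vectors. Recall that $\bar J_L$ vanishes on $E_0$. Applying the previous argument to $A=O^\top\bar J_L^\top\bar J_LO$ and $I=[1,m]$, we obtain
\begin{equation}\label{edgebar}
\big(\log\lambda_j(\bar J_L^\top\bar J_L)-\log N-\Lambda\big)_{j\ge1}\tolaw\mathfrak e^\tau .
\end{equation}
This holds jointly with $\sum_\ell\log(\hat\chi_\ell/\cpe)\tolaw\mathcal Z$, and the two limits are independent, because $Q$ is independent of the forward pass.

\emph{The case $\iota=0$.} Here $\bar J_L=J$, $s_\ell=\hat\chi_\ell$, $\nu_\ell=\sfw+\Op(N^{-1/2})$ and $\vartheta=\sfc_0/(\cpe-\cpa^2)$. Therefore
\begin{equation}\label{Lambda}
\Lambda=\sum_\ell\log\hat\chi_\ell+a\mathsf d+o_P(1),
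\end{equation}
and the proposition follows.

\emph{The centering when $\iota=1$.} Now $\cpe+\sfc_0r_*=\cpa^2$ and $\vartheta=1/r_*$. Use \eqref{rankone} with $\Pi^0=\mathrm I$, and \eqref{table} with $r=r_*$. Up to errors $\Op(N^{-1/2})$,
\[
N(s_\ell-\hat\chi_\ell)=-\frac{\E[\phi'^4g^2]}{\cpa^2},\qquad
\nu_\ell=\E\Big[\phi'^2\Big(\phi-\frac{\sqrt{r_*}}{\cpa}\,g\phi'\Big)^2\Big].
\]
The terms containing $g^2$ cancel in $\hat s_\ell$. Since $\E[g|h]=\sqrt{r_*}\,h/K$, we are left with
\[
N(\hat s_\ell-\hat\chi_\ell)=\frac\sfw{r_*}-\frac{2\av{h\phi\phi'^3}}{K\cpa}+\Op(N^{-1/2})=\cpe\mathsf d+\Op(N^{-1/2}).
\]
So \eqref{Lambda} holds again. It remains to compare $J$ with $\bar J_L$.

\emph{Separating the outlier.} Let $e_0$ be a unit vector spanning $E_0$, and put
\[
\alpha_\ell=|J_\ell e_0|,\qquad e_\ell=J_\ell e_0/\alpha_\ell,\qquad y_\ell=J_\ell^\top e_\ell/\alpha_\ell,\qquad \pi_\ell=s_1\cdots s_\ell .
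\]
Then $|y_\ell|\ge y_\ell^\top e_0=1$, and
\begin{equation}\label{split}
J_\ell=\alpha_\ell e_\ell y_\ell^\top+\bar J_\ell,\qquad y_\ell-y_{\ell-1}=\alpha_\ell^{-1}\bar J_{\ell-1}^\top A_\ell^\top e_\ell .
\end{equation}
The variables $\alpha_\ell$ and $e_\ell$ are $\CG_0$-measurable. By \eqref{table}, $\alpha_\ell^2/\alpha_{\ell-1}^2=\cpa^2+\Op(N^{-1/2})$. Hence, for some $\gamma<1$, we can work on an event of $\CG_0$ of overwhelming probability on which the bounds of Lemma \ref{L:env} hold, $\pi_\ell/\alpha_\ell^2\le\gamma^\ell$ and $\beta_\ell^2/s_\ell\le\gamma$.

Fix $n\ge0$ and a $\CG_n$-measurable vector $v_n\perp E_n$. For $\ell>n$ let $v_\ell=\Pi_\ell A_\ell v_{\ell-1}$. Put
\[
X_\ell=\E[|v_\ell|^2|\CG_n]/\pi_\ell,\qquad X'_\ell=\E[(\xi_\ell^\top v_\ell)^2|\CG_n]/\pi_\ell .
\]
By \eqref{exact}, $X_\ell\le X_{\ell-1}+CX'_{\ell-1}$ and $X'_\ell\le\gamma X'_{\ell-1}+CX_{\ell-1}/N$. Thus $X_\ell+CX'_\ell/(1-\gamma)$ grows at most by a factor $1+O(1/N)$ per layer. Consequently
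\begin{equation}\label{second}
X_\ell\le\frac{C|v_n|^2}{\pi_n},\qquad X'_\ell\le\frac{(\xi_n^\top v_n)^2+C|v_n|^2/N}{\pi_n}.
\end{equation}
From \eqref{regression} we also have
\[
\E[(e_\ell^\top A_\ell v_{\ell-1})^2|\CG_{\ell-1}]\le C(\xi_{\ell-1}^\top v_{\ell-1})^2+C|v_{\ell-1}|^2/N .
\]
Take $n=0$ and sum over $v_0$ in an orthonormal basis of $E_0^\perp$. By \eqref{split} and \eqref{second},
\[
\E[|y_\ell-y_{\ell-1}|^2|\CG_0]\le C\pi_{\ell-1}/\alpha_\ell^2\le C\gamma^\ell .
\]
It follows that $|y_L|=O_P(1)$ and $\E[|y_L-y_n|^2|\CG_0]\le C\gamma^n$.

For fixed $n$, apply \eqref{second} to $v_n=\bar J_ny_n$, whose norm is $O_P(1)$. This gives $|\bar J_Ly_n|=O_P(\sqrt{\pi_L})$. By \eqref{edgebar}, $\|\bar J_L\|=O_P(\sqrt{N\pi_L})$. With $\psi=y_L/|y_L|$ we have $|\bar J_L\psi|\le|\bar J_Ly_n|+\|\bar J_L\||y_L-y_n|$. Letting $N\to\infty$ and then $n\to\infty$, we obtain
\[
|\bar J_L\psi|=o_P(\sqrt{N\pi_L}).
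\]

The matrix $\alpha_L|y_L|e_L\psi^\top+\bar J_L(\mathrm I-\psi\psi^\top)$ is an orthogonal direct sum of its two terms. It differs from $J$ by $|\bar J_L\psi|$ in norm, and its second term differs from $\bar J_L$ by the same amount. Its first term is exponentially larger than the second. Weyl's inequality therefore gives $\lambda_1=\alpha_L^2|y_L|^2(1+o_P(1))$ and, with probability tending to one,
\[
\Big|\lambda_{j+1}^{1/2}-\lambda_j(\bar J_L^\top\bar J_L)^{1/2}\Big|\le2|\bar J_L\psi| .
\]
The first relation gives $L^{-1}\log\lambda_1\toP\log\cpa^2$. Since $\Lambda=\log\pi_L+O_P(1)$, the second allows us to replace $\lambda_j(\bar J_L^\top\bar J_L)$ by $\lambda_{j+1}$ in \eqref{edgebar}. \qed

\subsection{Proof of Proposition \ref{P:critical}}

By \eqref{cpositive}, $\sfc_0>0$. Put $\bar c=\sfc_0/\cpe$, $\bar w=\sfw/\cpe$ and $\delta_\ell=|\xi_\ell|^2-q$. Fix $n\ge1$ and let $E_0$ be uniform of dimension $n$. In this subsection we use the filtration $(\CF_\ell)$ generated by $E_0$ and the first $\ell$ layers.

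\emph{One layer.} Let $U$ be an orthonormal basis of $E_{\ell-1}$. Put $\zeta=U^\top\xi_{\ell-1}$ and $r=r_{\ell-1}=|\zeta|^2$. Denoting by $X_i^\top$ the rows of $W^\ell U$, set
\[
\Xi_\ell=\frac1N\sum_i\phi'(h^\ell_i)^2X_iX_i^\top,\qquad \mu=\frac1N\sum_i\phi(h_i^\ell)\phi'(h_i^\ell)X_i .
\]
Then $r_\ell=\mu^\top\Xi_\ell^{-1}\mu$, and $A_\ell$ multiplies squared volumes in $E_{\ell-1}$ by $\det\Xi_\ell$. Given $\CF_{\ell-1}$, these are averages of i.i.d.\ terms, with means
\[
\bar\Xi=\chi(K_\ell)\mathrm I+2\chi'(K_\ell)\zeta\zeta^\top,\qquad \bar\mu=\sfv'(K_\ell)\zeta .
\]
By \eqref{table}, $\bar\Xi$ is uniformly positive definite when $K_\ell$ is close to $K$. The centered parts $\Xi^\circ$ and $\mu^\circ$ are $\Op(N^{-1/2})$, and $N\Cov(\mu|\CF_{\ell-1})=\sfw\mathrm I+O(r+|\delta_{\ell-1}|)$. Expanding the inverse,
\begin{equation}\label{expansion}
r_\ell=\bar\mu^\top\bar\Xi^{-1}\bar\mu+2\bar\mu^\top\bar\Xi^{-1}\mu^\circ-\bar\mu^\top\bar\Xi^{-1}\Xi^\circ\bar\Xi^{-1}\bar\mu+\mu^{\circ\top}\bar\Xi^{-1}\mu^\circ+\Op\Big(\frac{\sqrt r}N+\frac1{N^{3/2}}\Big).
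\end{equation}
Let $f_1$ be the derivative of $\sfv'^2/\chi$ at $K$. Since $\cpa^2=\cpe$,
\[
\bar\mu^\top\bar\Xi^{-1}\bar\mu=\frac{r(1+f_1\delta_{\ell-1})}{1+\bar cr}+\Op\Big(\frac rN+\frac{r^2}{\sqrt N}\Big).
\]
In particular $r_\ell=r/(1+\bar cr)+\Op(\sqrt{r/N}+1/N)$. So, with overwhelming probability, the overlap decreases whenever it exceeds $N^{\eps-1/3}$. As $r_0=\Op(1/N)$, we deduce
\begin{equation}\label{apriori}
r_\ell=\Op(N^{-1/3}),\qquad r_\ell-r_{\ell-1}=\Op(N^{-2/3}).
\end{equation}
Fix a small $\eps$, and stop all processes as soon as $r_\ell>N^{\eps-1/3}$ or $|\delta_\ell|>N^{\eps-1/2}$. With overwhelming probability this does not happen up to layer $L$. Since $r_\ell\le|\xi_\ell|^2$, and $|\xi_\ell|^2$ is an average of subexponential variables, the exceptional events are negligible in the expectations below.

\emph{The overlap is a diffusion.} Put $\varpi=f_1/(1-\cpa)$ and $y_\ell=\sqrt N\,r_\ell\,e^{\varpi\delta_\ell}$. From \eqref{expansion}, \eqref{apriori} and \eqref{deltarec},
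\begin{align*}
\E[r_\ell|\CF_{\ell-1}]&=r+f_1\delta_{\ell-1}r-\bar cr^2+\frac{n\bar w}N+O(r^3)+\Op(N^{-7/6}),\\
\E[r_\ell\delta_\ell|\CF_{\ell-1}]&=\cpa\delta_{\ell-1}r+\Op(N^{-7/6}).
\end{align*}
Our choice of $\varpi$ cancels the terms $\delta_{\ell-1}r$ in the drift of $y_\ell$. Moreover,
\[
y_\ell-y_{\ell-1}=2\sqrt N\,\bar\mu^\top\bar\Xi^{-1}\mu^\circ+\Op(\sqrt Nr^2+r+N^{-1/2})=\Op(N^{-1/6}).
\]
Writing $y=y_{\ell-1}$, we conclude that, with errors uniform in $\ell$,
\begin{equation}\label{diffusion}
\begin{split}
\sqrt N\,\E[y_\ell-y|\CF_{\ell-1}]&=n\bar w-\bar cy^2+o(1)(1+y^2),\\
\sqrt N\,\E[(y_\ell-y)^2|\CF_{\ell-1}]&=4\bar wy+o(1)(1+y^2).
\end{split}
\end{equation}

Let $\mathsf p_N$ be the empirical law of $y_0,\dots,y_{L-1}$, with the values from the stopping time on replaced by $0$. Summing the first line of \eqref{diffusion} and using $y_\ell\ge0$ gives $\E\int y^2\,d\mathsf p_N\le C$.

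Let $\psi$ be smooth and compactly supported on $[0,\infty)$, not necessarily zero at $0$. Apply Taylor's formula to a primitive of $\psi$ along the sequence $(y_\ell)$, sum over $\ell$ and divide by $L/\sqrt N$. Before the division, the boundary terms are bounded and the martingale has variance $O(L/\sqrt N)$. Hence
\[
\int\big(2\bar wy\,\psi'(y)+(n\bar w-\bar cy^2)\psi(y)\big)\,d\mathsf p_N(y)\toP0 .
\]
Every limit point in law of $\mathsf p_N$ almost surely annihilates all these integrands. On $(0,\infty)$ this is a linear first order equation for the measure, whose solutions are the multiples of
\[
y^{n/2-1}e^{-\bar cy^2/(4\bar w)}\,dy .
\]
This density satisfies the identity also when $\psi(0)\ne0$, so there is no atom at $0$. The limit is thus unique and deterministic. Together with the second moment bound, this gives
\begin{equation}\label{ergodic}
\frac{\sqrt N}L\sum_{\ell<L}r_\ell\toP2\sqrt{\bar w/\bar c}\;\mathsf g_n .
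\end{equation}

\emph{Volumes.} We have $\log\det\Xi_\ell=\log\det\bar\Xi+\tr(\bar\Xi^{-1}\Xi^\circ)+\Op(1/N)$. The trace terms are martingale differences with variance $O(1/N)$. By \eqref{apriori} and Lemma \ref{L:forward},
\[
\sum_\ell\log\det\Xi_\ell=nL\log\cpe+(\bar c+o_P(1))\sum_{\ell<L}r_\ell+o_P(\sqrt N).
\]
Let $U$ now be an orthonormal basis of $E_0$, and let $\Psi$ contain the first $n$ right singular vectors of $J$. The Cauchy--Binet formula gives
\[
\lambda_1\cdots\lambda_n\det(\Psi^\top U)^2\le\prod_\ell\det\Xi_\ell\le\lambda_1\cdots\lambda_n .
\]
Since $E_0$ is uniform and independent of $J$, the variable $N^n\det(\Psi^\top U)^2$ converges in law to the squared determinant of a standard Gaussian matrix. With \eqref{ergodic} we obtain
\[
\frac1{\sqrt N}\sum_{j\le n}\log\frac{\lambda_j}{\cpe^L}\toP2a\sqrt{\bar c\bar w}\;\mathsf g_n .
\]
Taking differences in $n$ completes the proof. \qed

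\appendix

\section{A deterministic equivalent for random projections}

Approximations of the following type are known, see for instance \cite{DLLM}. We prove the version we need, which allows zero gates, by the method of random characteristics \cite{vSW}.

\begin{lemma}\label{L:projection}
Fix $\delta>0$. Let $\Delta$ be a deterministic diagonal matrix with $\|\Delta\|\le C$ and with at least $p+\delta N$ entries of modulus at least $\delta$. Let $z_1,\dots,z_p$ be independent standard Gaussian vectors, and let $\Pi$ project onto $\{\Delta z_1,\dots,\Delta z_p\}^\perp$. Let $\hat t\ge0$ solve $\tr(\mathrm I+\hat t\Delta^2)^{-1}=N-p$. Then, uniformly over deterministic unit vectors $y,y'$,
\[
y^\top\big(\Pi-(\mathrm I+\hat t\Delta^2)^{-1}\big)y'=\Op(N^{-1/2}).
\]
\end{lemma}

\begin{proof}
The assumptions give $\hat t\le\delta^{-3}$. Let $U_j$ be an orthonormal basis of $\{\Delta z_1,\dots,\Delta z_j\}^\perp$. For $0\le t\le\hat t$ put
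\[
\Omega_j(t)=U_j\big(U_j^\top(\mathrm I+t\Delta^2)U_j\big)^{-1}U_j^\top .
\]
Then $cU_jU_j^\top\le\Omega_j(t)\le\mathrm I$, and so $\tr\Delta^2\Omega_j(t)\ge cN$. With $z=z_{j+1}$,
\[
\partial_t\Omega_j=-\Omega_j\Delta^2\Omega_j,\qquad
\Omega_{j+1}=\Omega_j-\frac{\Omega_j\Delta zz^\top\Delta\Omega_j}{z^\top\Delta\Omega_j\Delta z}.
\]
Let $\Theta=\tr\Delta^2\Omega_0(\hat t)$, so that $\hat t\,\Theta=p$. Define $M_j=\Omega_j((p-j)/\Theta)$ and $\Theta_j=\tr\Delta^2M_j$. Then $M_0=(\mathrm I+\hat t\Delta^2)^{-1}$ and $M_p=\Pi$. In the step from $M_j$ to $M_{j+1}$, the denominator above is $\Theta_j+\Op(\sqrt N)$. Hence
\[
y^\top(M_{j+1}-M_j)y'=\Big(\frac1\Theta-\frac1{\Theta_j}\Big)y^\top M_j\Delta^2M_jy'-\frac{y^\top M_j\Delta(zz^\top-\mathrm I)\Delta M_jy'}{\Theta_j}+\Op(N^{-3/2}).
\]
The middle terms are martingale differences of order $1/N$ in every $L^k$. By Burkholder's inequality,
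\begin{equation}\label{gronwall}
|y^\top(M_j-M_0)y'|\le\frac C{N^2}\sum_{i<j}|\Theta_i-\Theta|+\Op(N^{-1/2}).
\end{equation}
Summing over the coordinate vectors, with weights $\Delta_{ii}^2$, gives $|\Theta_j-\Theta|\le CN^{-1}\sum_{i<j}|\Theta_i-\Theta|+\Op(\sqrt N)$. Gronwall's lemma yields $\max_j|\Theta_j-\Theta|=\Op(\sqrt N)$. Inserting this in \eqref{gronwall} proves the lemma.
\end{proof}

\section{Fluctuations of the forward pass}

\begin{lemma}\label{L:forward}
Assume \eqref{H} and let $\delta_\ell=|\xi_\ell|^2-q$. Then $\delta_\ell=\Op(N^{-1/2})$, and
\[
\sum_{\ell\le L}\log\frac{\chi(K_\ell)}{\cpe}=O_P(1),\qquad
\sum_{\ell\le L}\log\frac{\hat\chi_\ell}{\cpe}\tolaw\CN(a\mathsf m,a\varsigma^2),
\]
with $\mathsf m$ and $\varsigma^2$ given by \eqref{meanvar}.
\end{lemma}

\begin{proof}
Stop the network when $K_\ell$ leaves a small neighbourhood of $K$ on which $|\sfv'|\le\gamma<1$. The variables
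\[
\epsilon_\ell=|\xi_\ell|^2-\sfv(K_\ell),\qquad \epsilon'_\ell=\hat\chi_\ell/\chi(K_\ell)-1
\]
are, given the past, centered averages of i.i.d.\ subexponential terms. Hence they are $\Op(N^{-1/2})$. Since $\delta_0=0$ and $|\delta_\ell|\le\gamma|\delta_{\ell-1}|+|\epsilon_\ell|$, we get $\delta_\ell=\Op(N^{-1/2})$, and with overwhelming probability no stopping occurs. Taylor's formula gives
\begin{equation}\label{deltarec}
\delta_\ell=\cpa\delta_{\ell-1}+\tfrac12\sfv''(K)\delta_{\ell-1}^2+\epsilon_\ell+\Op(N^{-3/2}).
\end{equation}

The conditional covariance of $\sqrt N(\epsilon_\ell,\epsilon'_\ell)$ converges uniformly to the covariance of $(\phi(h)^2,\phi'(h)^2/\cpe)$. Square \eqref{deltarec} and sum over $\ell$. The martingale $\sum\delta_{\ell-1}\epsilon_\ell$ tends to zero, so
\[
\sum_\ell\delta_\ell^2\toP\frac{a\Var(\phi(h)^2)}{1-\cpa^2}.
\]
Similarly $\sum_\ell\epsilon_\ell'^2\toP a\Var(\phi'(h)^2)/\cpe^2$. Summing \eqref{deltarec} itself gives
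\[
(1-\cpa)\sum_\ell\delta_\ell=\sum_\ell\epsilon_\ell+\tfrac12\sfv''(K)\sum_\ell\delta_\ell^2+o_P(1).
\]
Finally, with $f=\log\chi$ and up to errors $\Op(N^{-3/2})$,
\[
\log\frac{\chi(K_\ell)}{\cpe}=f'(K)\delta_{\ell-1}+\tfrac12f''(K)\delta_{\ell-1}^2,\qquad
\log\frac{\hat\chi_\ell}{\chi(K_\ell)}=\epsilon'_\ell-\tfrac12\epsilon_\ell'^2 .
\]
The first sum in the statement is therefore $O_P(1)$. The second equals
\[
a\mathsf m+\sum_\ell\Big(\epsilon'_\ell+\frac{f'(K)}{1-\cpa}\,\epsilon_\ell\Big)+o_P(1),
\]
and the martingale central limit theorem applies.
\end{proof}

\end{document}
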